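# COMMON EIGENTRANSFORMS AND INVARIANT SUBSPACES OF ELLIPTIC DISTRIBUTIONS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

A circular bivariate distribution generates an elliptic distribution, and hence a conditional expectation operator, for each ellipticity $\rho$. We show that, if there is no atom at the origin, only two things can happen. Either the distribution is normal, uniform on a circle, or of Pearson Type II or VII, and the operators commute; or their only common closed invariant subspaces in $L_2$ are those accounted for by constants, linear functions and parity. No moments, density or bounded support are assumed. In particular, a single nonaffine square-integrable eigentransform shared by all ellipticities forces one of the four types. This strengthens the Davison–Grünbaum characterization as given by Buja (1990), which assumes bounded support and a complete system of continuous eigentransforms.

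*Key words and phrases.* ACE, functional canonical variates, elliptic distributions, Pearson distributions, invariant subspaces, ridge functions, tomography.

## 1. Introduction.

Diagonal expansions of bivariate distributions have a long history in the theory of noise [Barrett and Lampard (1955)] and in statistics [Lancaster (1958)]. Their leading terms are the transforms sought by the ACE algorithm of Breiman and Friedman (1985). For a few elliptic families, the eigentransforms in the expansion do not depend on the ellipticity. Least squares fitting by sums of ridge functions then splits into small subproblems, a fact exploited in tomography by Logan and Shepp (1975) and in projection pursuit by Donoho and Johnstone (1989).

Buja (1990) brought together two theorems which show that such families are rare.

(a) McGraw and Wagner (1968) [Buja (1990), Theorem 8.1]: If $(X,Y)$ is circular, $0<E[X^2]<\infty$ and $E[Y^2|X]=c_0+c_1X^2$, then the distribution is, up to scale, normal, uniform on a circle, or of Pearson Type II or VII.

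(b) Davison and Grünbaum (1981) [in the formulation of Buja (1990), Theorem 10.3]: If a circular distribution has support of radius one, and its elliptic versions share a complete system of eigentransforms continuous on $[-1,1]$, then it is of Type II or uniform on the circle.

Buja deduces (b) from (a). He evaluates an eigentransform at the edge of the support, and he uses completeness to find one which is correlated with $X^2$. The argument does not reach unbounded distributions, eigentransforms uncorrelated with $X^2$, or continuous spectra. Other work in this area starts from conditional moments or polynomials: see Bryc (1988) for characterizations of rotation invariant laws, Bakry, Orevkov and Zani (2013) for diffusion operators, and Szabłowski (2026) for a recent survey.

We ask instead when the conditional expectations can be simultaneously split into blocks of any size, finite or infinite. To our knowledge this has not been determined before, even for bounded support. For circular distributions without an atom at the origin we obtain the following.

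1. A nontrivial splitting exists exactly for the four types in (a), with Type VII now including arbitrarily heavy tails. These are also exactly the distributions whose operators commute.
2. A nonaffine common eigentransform in $L_2$ exists exactly for the members of these types with finite fourth moment.
3. A complete system of common eigentransforms exists exactly for the normal, the uniform on a circle and Type II.

The theorem is stated in Section 2, and Sections 3–6 prove its main part. A projection which commutes with all the operators gives rise to a kernel which solves a wave equation. This equation conflicts with the symmetry of the projection unless the squared radius has a very special hazard rate. Result (a) is used once, at the end. Section 7 treats the exceptional distributions. Readers interested only in the results may go from Section 2 to Section 8.

## 2. Elliptic families: A characterization theorem.

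Throughout, $Z=(X,Y)$ has a rotation invariant distribution with $P(Z=0)=0$. Let $R\le\infty$ be the essential supremum of $|Z|$. The law $Q$ of $X$ is a mixture of arcsine laws, so it is equivalent to Lebesgue measure on $(-R,R)$. On the real space $L_2(Q)$ consider the symmetric contractions
$$P_\rho f(X)=E\big[f\big(\rho X+\sqrt{1-\rho^2}\,Y\big)\,\big|\,X\big],\qquad -1\le\rho\le1 .$$
A *common eigentransform* is an eigenfunction in $L_2(Q)$ of every $P_\rho$. An *invariant subspace* is a closed subspace which every $P_\rho$ maps into itself.

Some invariant subspaces are always present, because $P_\rho1=1$, $P_\rho x=\rho x$ and $P_{-1}f(x)=f(-x)$:

- $W_0$, the constants;
- $W_1$, the multiples of $x$ (take $W_1=\{0\}$ if $E[X^2]=\infty$);
- $W_+$, the even functions orthogonal to $W_0$;
- $W_-$, the odd functions orthogonal to $W_1$.

We call any sum of some of these spaces, including the empty sum, *trivial*.

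We call the distribution *classical* if, up to scale, it is standard normal, uniform on the unit circle, or has a density proportional to one of
$$\mathrm{II}(a):\ (1-|z|^2)^{a-1}1_{\{|z|<1\}},\qquad \mathrm{VII}(a):\ (1+|z|^2)^{-a-1},\qquad a>0 .$$

**THEOREM 2.1.** *Let $Z$ be circular with $P(Z=0)=0$.*

(i) *If the distribution is classical, the operators $P_\rho$ commute.*

(ii) *If it is not classical, every invariant subspace is trivial. In particular, the family $(P_\rho)$ acts irreducibly on $W_+$ and on $W_-$.*

**COROLLARY 2.2.** *Under the same assumption, the following are equivalent: the distribution is classical; the $P_\rho$ commute; there is a nontrivial invariant subspace.*

For this we need only add that commuting symmetric operators cannot act irreducibly on the infinite-dimensional space $W_+$. Either all of them are scalar there, or a spectral subspace of one of them reduces the family. □

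**COROLLARY 2.3.** *Under the same assumption:*

(i) *There is a nonaffine common eigentransform if and only if the distribution is, up to scale, normal, uniform on a circle, $\mathrm{II}(a)$ with $a>0$, or $\mathrm{VII}(a)$ with $a>2$.*

(ii) *There is a complete system of common eigentransforms if and only if it is of one of the first three types.*

The proof is given at the end of Section 7.

**REMARK 2.4.** An atom at the origin adds to $L_2(Q)$ a one-dimensional summand on which every $P_\rho$ is the identity. The theorem then applies to the law of $Z$ given $Z\ne0$. For a spherical vector in higher dimension, the conditional expectations between one-dimensional projections are the $P_\rho$ of its bivariate marginal, so the theorem covers that case too.

## 3. Angular harmonics and the radial tail function.

The law $m$ of $|Z|$ may be singular, and its support may have gaps. We therefore move the problem to a space weighted by the tail function, which is at least monotone. Put
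$$G(r)=m[r,\infty),\qquad I=\{r>0:G(r)>0\},\qquad \mathcal K=L_2(I,\,G(r)\,r\,dr).$$
The function $G$ is left-continuous and $G(0+)=1$. We have $I=(0,R]$ if $m$ has an atom at $R$, and $I=(0,R)$ otherwise.

The harmonics of a transform $f$ are
$$A_kf(r)=\frac1{2\pi}\int_0^{2\pi}f(r\cos\phi)\cos k\phi\,d\phi .$$
Parseval's formula gives
$$\langle P_{\cos\theta}f,h\rangle=\sum_{k\in\mathbb Z}\langle A_{|k|}f,A_{|k|}h\rangle_m\cos k\theta, \tag{3.1}$$
where the subscript refers to $L_2(m)$. For $k\ge1$ define
$$D_k^\pm=\frac d{dr}\mp\frac kr,\qquad J_kF(r)=r^{-k}\int_0^rF(y)y^k\,dy,\qquad T_k=D_k^+J_k .$$
Thus $D_k^-J_kF=F$.

If $F$ is square integrable for $y\,dy$ on $(0,r)$, then $H=J_kF$ tends to zero at the origin by the Cauchy–Schwarz inequality. Since $F^2-(T_kF)^2=4kHH'/y$, we get
$$\int_0^r\big[F^2-(T_kF)^2\big]y\,dy=2k\,[J_kF(r)]^2 . \tag{3.2}$$
This gives a pointwise bound and, after integration with respect to $m$, an operator identity:
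$$|J_kF(r)|^2\le\frac{\|F\|_{\mathcal K}^2}{2kG(r)},\qquad T_k^*T_k+2kJ_k^*J_k=1 . \tag{3.3}$$
Here $T_k:\mathcal K\to\mathcal K$ and $J_k:\mathcal K\to L_2(m)$. By Fubini's theorem,
$$J_k^*H(r)=\frac{r^{k-1}}{G(r)}\int_{[r,\infty)}H(y)y^{-k}\,m(dy). \tag{3.4}$$

Let $\mathcal F$ be the set of $f\in L_2(Q)$ with $\sum_n n\|A_nf\|_m^2<\infty$, and let $\mathcal C=C_c^\infty(\mathbb R\setminus\{0\})$. The next lemma defines the harmonics of $f'$. Identity (3.5) is a harmonic form of the elliptic analogue of Price's (1958) theorem [McGraw and Wagner (1968)]. For a single radius it amounts to Cormack's (1964) correspondence between Chebyshev and Zernike polynomials.

**LEMMA 3.1.** *For $f\in\mathcal F$, the function $f(r\cos\phi)$ is square integrable in $\phi$ for every $r\in I$. There are linear maps $B_0,B_1,\ldots:\mathcal F\to\mathcal K$ such that, for $k\ge1$, we have $A_kf=J_kB_{k-1}f$ on $I$, $B_{k+1}=T_kB_{k-1}$, and*
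$$\|B_{k-1}f\|_{\mathcal K}^2=2\sum_{n=k,k+2,\dots}n\|A_nf\|_m^2 . \tag{3.5}$$
*Moreover $\mathcal C\subset\mathcal F$, and the $B_{k-1}f$ with $f\in\mathcal C$ of the parity of $k$ are dense in $\mathcal K$.*

**PROOF.** For smooth $f$, applying $\partial_x\pm i\partial_y$ to $f(x)$ in polar coordinates gives $A_{k\pm1}f'=D_k^\pm A_kf$. For a polynomial $f$, the identities (3.2) therefore telescope to
$$\int_0^r(A_{k-1}f')^2y\,dy=2\sum_{n=k,k+2,\dots}n[A_nf(r)]^2,\qquad r>0 . \tag{3.6}$$

Let $f\in\mathcal F$. For $m$-almost every $r$, the function $f(r\cos\phi)$ is square integrable and $\sum n[A_nf(r)]^2<\infty$. Every point of $I$ lies at or below such an $r$. Fix one, and let $f_N$ be the polynomial for which $f_N(r\cos\phi)$ is the $N$th Fourier partial sum of $f(r\cos\phi)$.

Then $f_N\to f$ in $L_2(-r,r)$. By (3.6), $A_{k-1}f_N'$ converges in $L_2((0,r),y\,dy)$; call the limit $B_{k-1}f$. The left side of (3.6) increases with $r$. Hence, for each $0<y\le r$, the sequence $f_N(y\cos\phi)$ is Cauchy in $L_2(d\phi)$ modulo constants. It converges in measure to $f(y\cos\phi)$, and so also in $L_2(d\phi)$.

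The asserted relations on $(0,r]$, and (3.6) at $r$, now pass to the limit. In particular $B_{k-1}f=D_k^-A_kf$, whatever the choice of $r$. Integrating (3.6) gives (3.5).

For $f\in\mathcal C$ write $f_c(r)=f(cr)$, $r>0$. Then
$$A_kf=\frac1{2\pi}\int_0^{2\pi}f_{\cos\phi}\cos k\phi\,d\phi, \tag{3.7}$$
and $\int_0^\infty(D_k^-f_c)^2r\,dr$ depends only on the sign of $c$. Hence $A_{k-1}f'\in L_2(r\,dr)$. The approximation above proves (3.6) for $f$ at every radius, so $f\in\mathcal F$.

Finally, for $f$ of the parity of $k$, the map $f\mapsto rD_k^-A_kf$ acts in $L_2((0,\infty),dr/r)$ by the Mellin multiplier
$$(k+i\omega)\,\frac2\pi\int_0^{\pi/2}(\cos\phi)^{i\omega}\cos k\phi\,d\phi .$$
This is analytic in $\omega$ and not identically zero, so it is nonzero almost everywhere. The functions $D_k^-A_kf$ are therefore dense in $L_2(r\,dr)$, and hence in $\mathcal K$. □

From now on $W$ is an invariant subspace and $S$ is the orthogonal projection onto it. It commutes with every $P_\rho$ and so preserves parity.

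**PROPOSITION 3.2.** *We have $S\mathcal F\subset\mathcal F$, and there are orthogonal projections $S_k$ in $\mathcal K$ with $B_kS=S_kB_k$. For $k\ge1$,*
$$S_{k+1}T_k=T_kS_{k-1}, \tag{3.8}$$
*and $S_{k-1}$ commutes with $J_k^*J_k$.*

**PROOF.** By (3.1), $A_nW$ and $A_nW^\perp$ are orthogonal in $L_2(m)$ for every $n$. Hence $S\mathcal F\subset\mathcal F$. By (3.5) and polarization, $B_kS\mathcal F$ is orthogonal to $B_k(1-S)\mathcal F$. Let $S_k$ project onto the closure of the former. Then (3.8) holds on the dense set $B_{k-1}\mathcal F$, and so everywhere. Together with its adjoint, it shows that $S_{k-1}$ commutes with $T_k^*T_k$. Now use (3.3). □

On the space $J_k\mathcal K$ we put $\Sigma_k=J_kS_{k-1}D_k^-$. Then $A_kSf=\Sigma_kA_kf$ for $f\in\mathcal F$, and
$$D_k^\pm\Sigma_k=S_{k\pm1}D_k^\pm . \tag{3.9}$$

## 4. A wave equation for the kernel of the projection.

We now assemble the $S_k$ into one operator in the plane. Its kernel satisfies a differential equation in which the distribution does not appear. The distribution enters only through the symmetry of the operator.

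Let $\hat S$ and $\hat\Sigma$ act on $H(r)e^{ik\phi}$ by applying $S_{|k|}$ and $\Sigma_{|k|}$ to $H$. Here $\Sigma_0H$ is the primitive of $S_1H'$ which vanishes at a fixed point of $(0,R)$. The operator $\hat S$ is a projection in $L_2(G(|z|)\,dz)$. By (3.3), $\hat\Sigma$ maps $C_c^\infty(\mathbb R^2\setminus\{0\})$ continuously into the continuous functions on $\{|z|\in I\}$.

Relations (3.9), together with the definition of $\Sigma_0$, say that $\nabla\hat\Sigma=\hat S\nabla$. Let $s(z,z')$ and $p(z,z')$ be the Schwartz kernels of $\hat S$ and $\hat\Sigma$ with respect to Lebesgue measure, on $0<|z|<R$, $z'\ne0$. Then
$$\nabla_zp=-\nabla_{z'}s .$$

Both kernels are invariant under simultaneous orthogonal transformations of $z$ and $z'$. Where $z,z'$ are linearly independent, they are thus generalized functions of
$$u=|z|^2/2,\qquad v=|z'|^2/2,\qquad t=z\cdot z',\qquad t^2<4uv .$$
The last equation becomes $p_uz+p_tz'=-s_vz'-s_tz$. Consequently
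$$p_u=-s_t,\qquad p_t=-s_v,\qquad s_{uv}=s_{tt}. \tag{4.1}$$
The third equation is a rotation invariant form of John's (1938) ultrahyperbolic equation.

**CONVENTION.** *In the rest of this section and in the next, radii are expressed through $u=r^2/2$. We keep the symbols $G$, $I$ and $m$, and put $U=R^2/2$. Thus $\mathcal K=L_2(I,G\,du)$.*

For $\chi\in C_c^\infty(\mathbb R)$, call $(u,v)$ *admissible* if the support of $\chi$ lies in $(-2\sqrt{uv},2\sqrt{uv})$. On the open set of admissible pairs define $s^\chi=\int s\chi\,dt$.

**PROPOSITION 4.1.** *The kernel $s^\chi$ is a function. It has a version with the following properties at admissible points.*

(i) *$s^\chi(u,v)=0$ for $v\notin I$, and $\sigma^\chi(u,v)=s^\chi(u,v)/G(v)$ is symmetric on $I\times I$.*

(ii) *On each admissible rectangle $[a,a']\times[b,b']\subset I\times(0,\infty)$,*
$$s^\chi(u,v)=\alpha(u)+\beta(v)+\int_a^u\!\!\int_b^v s^{\chi''}, \tag{4.2}$$
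*where $\beta\in L_2$ and $\alpha=\alpha_1+\alpha_2/G$ with $\alpha_1,\alpha_2$ Lipschitz.*

(iii) *If also $b'\in I$, then the double integral is Lipschitz and $\beta=\beta_1+\beta_2G$ with $\beta_1,\beta_2$ Lipschitz.*

**PROOF.** Let $s_k(u,v)$ be the kernel of $S_k$ with respect to $dv$. Then
$$s^\chi=\sum_{k\in\mathbb Z}\chi_k(uv)s_{|k|},\qquad \chi_k(w)=\frac{\sqrt w}{\pi}\int_0^\pi\chi(2\sqrt w\cos\psi)\sin\psi\cos k\psi\,d\psi .$$
For $w=uv$ with $(u,v)$ in the rectangle, the integrand is supported in a fixed compact subset of $(0,\pi)$. So $\chi_k$ and its derivatives decrease rapidly in $k$. On the rectangle we can therefore write
$$\chi_k(uv)=\int\hat\chi_k(\omega)u^{i\omega}v^{i\omega}\,d\omega,\qquad \sum_k\int|\hat\chi_k|<\infty .$$
It follows that $s^\chi$ defines a bounded bilinear form on $L_2[a,a']\times L_2[b,b']$. It also satisfies (i) in the sense of forms, because each $s_k$ does and multiplication by $(uv)^{i\omega}$ preserves (i).

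Let $c(u,v)$ be the value of the form $s^{\chi''}$ on the indicators of $[a,u]$ and $[b,v]$. It is continuous, and $(s^\chi-c)_{uv}=0$ by (4.1). Hence $s^\chi=\alpha(u)+\beta(v)+c$. Testing against products with one factor fixed shows that $\alpha,\beta\in L_2$. This applies to every $\chi$, including $\chi''$, so (i) and (4.2) hold almost everywhere.

If $b>U$ there is nothing more to prove. Otherwise enlarge the rectangle so that $G$ is not constant on $(b,b')$. For $v\in I$ write the transposed representation as
$$s^\chi(v,u)=\tilde\alpha(v)+\tilde\beta(u)+\tilde c(v,u).$$
Choose $v_1,v_2$ outside a null set, with $G(v_1)\ne G(v_2)$. By (i), for $j=1,2$ and almost all $u$,
$$G(u)\alpha(u)-G(v_j)\tilde\beta(u)=G(v_j)\big[\tilde\alpha(v_j)+\tilde c(v_j,u)\big]-G(u)\big[\beta(v_j)+c(u,v_j)\big].$$
Terms with a factor $G(v_j)=0$ are omitted.

Solving these two equations shows that $\alpha$ and $\tilde\beta$ have the forms in (ii) and (iii). Their coefficient functions are linear combinations of $1$, $c(\cdot,v_j)$ and $\tilde c(v_j,\cdot)$, hence continuous. Exchanging the variables gives the same for $\beta$ on $I$.

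Applied to $\chi''$, this shows that $s^{\chi''}(u,\cdot)$ is bounded in $L_2[b,b']$ and that $s^{\chi''}$ is locally bounded on $I\times I$. The Lipschitz assertions follow by integration.

Use these formulas to define $s^\chi$ at every admissible point of $I\times I$. This version is continuous from the lower left, so it does not depend on the rectangle and the symmetry holds everywhere. For $v\notin I$ set it equal to zero. This is consistent with (4.2) because $c$ is continuous. □

## 5. The hazard rate of the squared radius.

We next compare the wave equation with its transpose. Wherever $G$ departs from the classical form, the comparison forces the symmetric function
$$\tau=\sigma^{\chi''}$$
to vanish. By Proposition 4.1, the one-sided limits $\tau(u_0\pm,v)$ exist and are left-continuous in $v$. Also $\tau(u_0-,v)=\tau(u_0,v)$.

Call $u_0\in I$ *regular* if $u_0<U$ and $G$ is continuously differentiable with $G'<0$ near $u_0$. Call it a *Pearson point* if, in addition, the reciprocal of the hazard rate $\kappa=-G'/G$ is affine near $u_0$.

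**LEMMA 5.1.** *Let $u_0\in I\cap\operatorname{supp}m$. For $v\in I$ with $(u_0,v)$ admissible, let $\tau_0(v)$ denote $\tau(u_0-,v)$; if $u_0<U$, it may instead denote $\tau(u_0+,v)$.*

(i) *$\tau_0(v)$ depends on $v$ only through $G(v)$.*

(ii) *If $u_0$ is not regular, then $\tau_0(v)=0$ whenever $G(v)<G(b)$ for some $b$ with $(u_0,b)$ admissible.*

**PROOF.** Take finitely many $v_j>0$ with $(u_0,v_j)$ admissible, and numbers $d_j$ with
$$\sum d_j=\sum d_jG(v_j)=0 .$$
For $u\in I$ near $u_0$ define
$$\Lambda(u)=\sum d_js^\chi(u,v_j),\qquad \varphi(g)=\sum d_j\big(g-G(v_j)\big)_+,\qquad h(u)=\int_I\tau(u,v)\varphi(G(v))\,dv .$$
The last integral extends only from $\min v_j$ to $\max v_j$, and $|\varphi(g)|\le Cg$ for $g\ge0$. By (4.2), $h$ is therefore bounded, has one-sided limits, and is continuous wherever $G$ is.

Since $\sum d_j=0$, the term $\alpha(u)$ cancels from $\Lambda$. So $\Lambda$ is Lipschitz, and
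$$\Lambda'(u)=\int_I\tau(u,v)\sum d_jG(v)1_{\{v<v_j\}}\,dv .$$
By symmetry,
$$G(u)\Lambda(u)=\sum_{v_j\in I}d_jG(v_j)s^\chi(v_j,u). \tag{5.1}$$
Here the term depending on $u$ alone cancels because $\sum d_jG(v_j)=0$. So $G\Lambda$ is absolutely continuous, and
$$(G\Lambda)'(u)=G(u)\int_I\tau(u,v)\sum d_jG(v_j)1_{\{v<v_j\}}\,dv .$$
The product rule now gives an identity between measures on the part of $(0,U)$ near $u_0$:
$$\Lambda\,dG=-G\,h\,du . \tag{5.2}$$
If $u_0=U$, the right side of (5.1) is continuous across $U$ and vanishes beyond it. In that case
$$\Lambda(U)=0 . \tag{5.3}$$

For (i), take two points with $G(v_1)=G(v_2)$, take $d_1=-d_2=1$, and use $\chi''$ in place of $\chi$. Then $\varphi=0$, so $\Lambda\,dG=0$. Since $u_0\in\operatorname{supp}m$, continuity or (5.3) gives $\Lambda(u_0)=0$. This is the assertion.

For (ii), suppose that the chosen one-sided limit of $h$ at $u_0$ is nonzero. If $\Lambda(u_0)=0$, then $|\Lambda(u)|\le C|u-u_0|$. By (5.2), $|dG|$ would dominate a positive multiple of $du/|u-u_0|$ on that side, which is impossible for a finite measure. Hence $\Lambda(u_0)\ne0$, and $u_0<U$ by (5.3).

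Equation (5.2) then shows that $G$ is Lipschitz near $u_0$. So $h$ is continuous there, and $G'=-Gh/\Lambda$ is continuous and nonzero. Thus $u_0$ is regular.

If $u_0$ is not regular, we conclude that
$$\int_I\tau_0(v)\varphi(G(v))\,dv=0$$
for every continuous, piecewise linear, compactly supported $\varphi$ with knots in $G([b,\infty))$.

Fix $b'>b$. A Lipschitz function vanishing outside $(G(b'),G(b))$ is, on the set $G([b,b'])$, a uniform limit of such interpolants. Their Lipschitz constants are no larger than its own, so dominated convergence extends the identity to it. In view of (i), $\tau_0=0$ almost everywhere on $\{G(b')<G<G(b)\}$. By left-continuity it vanishes everywhere on that set. Let $b'\to\infty$. □

**LEMMA 5.2.** *If $u_0,v_0$ are regular, $(u_0,v_0)$ is admissible and $\tau(u_0,v_0)\ne0$, then $u_0$ is a Pearson point.*

**PROOF.** Near $(u_0,v_0)$, both $\sigma=\sigma^\chi$ and $\tau$ are Lipschitz. Equation (4.2) and its transpose read
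$$\sigma_{uv}=\tau+\kappa(v)\sigma_u=\tau+\kappa(u)\sigma_v .$$
Use $\ell=-\log G$ as a local coordinate. The second equality says that $\sigma=\Phi(\ell(u)+\ell(v))$ for some function $\Phi$. The same argument for $\chi''$ gives $\tau=\Psi(\ell(u)+\ell(v))$. The first equality then becomes
$$\Phi''-\Phi'=\frac{\Psi}{\kappa(u)\kappa(v)} .$$
As $\Psi\ne0$, the continuous function $\log\kappa(u)+\log\kappa(v)$ depends only on $\ell(u)+\ell(v)$. This is Pexider's equation, so $\log\kappa$ is affine in $\ell$ near $u_0$. Write $1/\kappa=Ce^{c\ell}$. Since $\ell'=\kappa$, differentiation gives $(1/\kappa)'=c$. □

**PROPOSITION 5.3.** *If the distribution is not classical, there are a point $u_0\in I\cap\operatorname{supp}m$ and a choice of side such that $\tau(u_0\pm,v)=0$ for every $\chi$ and every $v\in I$ with $(u_0,v)$ admissible.*

**PROOF.** First suppose that some $u_0\in(0,U)\cap\operatorname{supp}m$ is not a Pearson point. Assume that $\tau(u_0+,v)\ne0$ for some $\chi$ and $v$. Let $v_0$ be the least point of $\operatorname{supp}m$ in $[v,\infty)$. Then $G(v_0)=G(v)$, so $\tau(u_0+,v_0)\ne0$ by Lemma 5.1(i).

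By symmetry, $\tau(v_0,u)\ne0$ for $u$ slightly above $u_0$. For $b$ slightly below $u_0$, the pair $(v_0,b)$ is admissible, and $G(u)<G(b)$ because $u_0\in\operatorname{supp}m$. Lemma 5.1(ii), applied at $v_0$, shows that $v_0$ is regular.

In particular, $G$ decreases strictly near $v_0$. The same lemma, applied at $u_0$, now shows that $u_0$ is regular. By Lemma 5.2 it is a Pearson point, a contradiction. So $u_0$ has the required property.

Otherwise, every point of $(0,U)\cap\operatorname{supp}m$ is a Pearson point. This set is then open and closed in $(0,U)$. If it were empty, $Z$ would be uniform on a circle. So it equals $(0,U)$, and $1/\kappa=c_0+c_1u$ there. We have $c_0>0$ because $G(0+)=1$. Thus, on $(0,U)$,
$$G(u)=(1+c_1u/c_0)^{-1/c_1},\quad\text{or}\quad G(u)=e^{-u/c_0}\ \text{ if }c_1=0 .$$
If $G(U-)=0$, then $Z$ has the density $-G'(|z|^2/2)/2\pi$, which is classical. Hence $U\in I$. This point is not regular and $G$ decreases strictly on $I$, so Lemma 5.1(ii) gives the assertion with $u_0=U$. □

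## 6. Irreducibility.

Assume that the distribution is not classical. Proposition 5.3 provides information on a single circle. We extend it first to the enclosed disk and then to the whole support. We return to the variable $r$ and put $r_0=\sqrt{2u_0}$.

For $H\in J_k\mathcal K$ define $\lambda_k(H)=\Sigma_kH(r_0)$. By (3.3),
$$|\lambda_k(H)|\le\big(2kG(r_0)\big)^{-1/2}\,\|D_k^-H\|_{\mathcal K},\qquad k\ge1. \tag{6.1}$$

**LEMMA 6.1.** *For $H\in C_c^\infty(0,\infty)$ and $k\ge3$, the value $\lambda_k(H)$ depends only on the parity of $k$.*

**PROOF.** By (4.1), for test functions $\eta(v)$ and $\chi(t)$ with admissible supports,
$$\iint p(u,v,t)\,\eta(v)\chi'''(t)\,dv\,dt=-\int s^{\chi''}(u,v)\,\eta'(v)\,dv .$$
The left side is continuous in $u$, by the mapping property of $\hat\Sigma$. By (4.2) and Proposition 5.3, the right side tends to zero as $u\to u_0$ from the chosen side. Hence $p(u_0,v,t)$ is a polynomial of degree at most two in $t$, on $t^2<4u_0v$.

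Return to the angle $\psi$ between $z$ and $z'$, and integrate against $H$. We find that
$$\sum_{k\in\mathbb Z}\Sigma_{|k|}H(r_0)\,e^{ik\psi}$$
agrees, away from $\psi=0,\pi$, with a polynomial of degree at most two in $\cos\psi$. The difference is a finite combination of derivatives of point masses at $0$ and $\pi$. Its Fourier coefficients are $O(|k|^{1/2})$ by (6.1), so only the point masses themselves can occur. □

**LEMMA 6.2.** *For each parity there is a number $\gamma\in\{0,1\}$ such that $S_{k-1}F=\gamma F$ on $(0,r_0)$, for all $F\in\mathcal K$ and all $k\ge3$ of that parity.*

**PROOF.** Fix the parity, and let $\lambda$ be the common restriction of these $\lambda_k$ to test functions. Take $f\in\mathcal C$ of this parity. The function
$$f^*(x)=\lambda(f_{x/r_0}),\qquad |x|\le r_0,$$
is bounded and has the same parity. By (3.7) and (6.1), for $0<c\le1$,
$$A_kf^*(cr_0)=\lambda_k\big((A_kf)_c\big).$$
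At $c=1$ the right side is $A_kSf(r_0)$. Thus all harmonics of order at least three of $(Sf-f^*)(r_0\cos\phi)$ vanish. It follows that $Sf-f^*$ is a polynomial of degree at most two on $(-r_0,r_0)$.

Applying $A_k$ at the radius $cr_0$ now gives, for $H=A_kf$,
$$\Sigma_kH(cr_0)=\lambda_k(H_c),\qquad 0<c\le1 . \tag{6.2}$$
Since $G$ is nonincreasing, $\|D_k^-H_c\|_{\mathcal K}\le\|D_k^-H\|_{\mathcal K}$. By the density in Lemma 3.1, (6.2) extends to all $H\in J_k\mathcal K$.

Take $H=J_kF$ with $F\in C_c^\infty(0,\infty)$. Then $D_k^-H_c=cF_c$ is differentiable in $c$ as an element of $\mathcal K$. Applying $c\,\partial_c+k$ to (6.2) yields
$$(rS_{k-1}F)(cr_0)=\lambda\big((rF)_c\big).$$
Put $\xi=\log(r/r_0)$ and identify $F$ with $rF$. This identifies $\mathcal K$ with $L_2(G\,d\xi)$. On $\xi<0$, the operator $S_{k-1}$ then agrees on test functions with the translation invariant operator
$$MF(\xi)=\lambda\big(F(\cdot+\xi)\big).$$
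Translate two test functions towards $-\infty$, where $G\to1$. Since $S_{k-1}$ is a symmetric contraction, we find that $M$ is a symmetric contraction in $L_2(d\xi)$. In particular, $\lambda$ is even in $\xi$.

We claim that $\lambda$ vanishes on $\xi<0$. There are two cases.

*Suppose that $G$ is not constant on $\xi<0$.* The compression of $M$ to this half-line is symmetric for both $d\xi$ and $G\,d\xi$, so it commutes with multiplication by $G$. By the spectral theorem and the monotonicity of $G$, it commutes with the indicator of some half-line $(-\infty,\xi_1)$, $\xi_1<0$. Hence $MF$ vanishes on $(\xi_1,0)$ whenever $F$ is supported in $(-\infty,\xi_1)$. This proves the claim.

*Suppose that $G$ is constant on $\xi<0$.* Any $H\in C_c^\infty(0,r_0)$ then vanishes $m$-almost everywhere. By Proposition 3.2, $S_{k-1}$ preserves the null space of $J_k:\mathcal K\to L_2(m)$. So $\Sigma_kH$ also vanishes $m$-almost everywhere. It is continuous and $r_0\in\operatorname{supp}m$, so $\lambda(H)=0$.

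Being even, $\lambda$ is thus supported at $\xi=0$. Since $M$ is bounded, $\lambda$ is a multiple $\gamma$ of the point mass there. So $S_{k-1}F=\gamma F$ on $(0,r_0)$, first for test functions and then for all $F$. Finally, $S_{k-1}^2=S_{k-1}$ gives $\gamma^2=\gamma$. □

**LEMMA 6.3.** *Let $V$ be a closed subspace of $\mathcal K$ which $N=J_k^*J_k$ maps into itself. If all members of $V$ vanish on $(0,r_0)$, then $N=0$ on $V$.*

**PROOF.** For $F\in V$, both $J_kF$ and $NF$ vanish on $(0,r_0)$. By (3.4), $\int J_kF(y)y^{-k}m(dy)=0$, and therefore
$$NF(r)=-\frac{r^{k-1}}{G(r)}\int_{(r_0,r)}J_kF(y)y^{-k}\,m(dy).$$
On any interval $[r_0,r_1]\subset I$ this gives $|NF(r)|\le C\int_{r_0}^r|F|$. Iterating, we obtain
$$|N^nF|\le \frac{C_1^n}{(n-1)!}\,\|F\|_{\mathcal K}\quad\text{on }[r_0,r_1].$$
If $F$ lies in the spectral subspace of $N|_V$ for $[\varepsilon,\infty)$, then $F=N^nF_n$ with $F_n\in V$ and $\|F_n\|\le\varepsilon^{-n}\|F\|$. Letting $n\to\infty$ gives $F=0$. Since $N\ge0$ and $\varepsilon>0$ is arbitrary, the lemma follows. □

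**PROOF OF THEOREM 2.1(ii).** Fix a parity and its number $\gamma$. For $k\ge3$ of that parity, Lemma 6.3 applies to the range of $S_{k-1}-\gamma$. For $f\in\mathcal F$ we get
$$A_k(S-\gamma)f=J_k(S_{k-1}-\gamma)B_{k-1}f=0\quad\text{in }L_2(m).$$
By density, $A_k(S-\gamma)f=0$ for all $f\in L_2(Q)$. If $f$ has the chosen parity, $(S-\gamma)f$ is therefore a polynomial of degree at most two on $(-r,r)$ for $m$-almost every $r$. Hence it is such a polynomial on $(-R,R)$.

For odd functions, this says that either the odd part of $W$ or the odd part of $W^\perp$ lies in $W_1$.

For even functions, either the even part of $W$ or that of $W^\perp$ lies in the span of $1$ and $x^2$. Suppose that this part contained a nonconstant function. Then $E[X^4]<\infty$, and its invariance under $P_0$ would give $E[Y^2|X]=c_0+c_1X^2$. The distribution would be classical by the McGraw–Wagner theorem quoted in Section 1. So this part lies in $W_0$.

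Since $W$ is the sum of its even and odd parts, it is trivial. □

## 7. The classical distributions: Commutativity without moments.

The normal, the uniform on a circle and Type II have complete systems of common eigentransforms. These are the Hermite, Chebyshev and Gegenbauer polynomials [Buja (1990), Sections 8–10, especially Proposition 10.2]. Their operators therefore commute.

Type VII, which consists of the rescaled bivariate $t$ distributions, has only finitely many square-integrable powers. Here we use the Student diffusion operator of Wong (1964), whose likely relevance was pointed out by Buja (1990), Section 12.

**PROPOSITION 7.1.** *For $\mathrm{VII}(a)$, $a>0$, the operators $P_\rho$ commute. Every common eigentransform is a polynomial of degree less than $a$, and each such degree occurs.*

**PROOF.** The marginal density is proportional to $(1+x^2)^{-a-1/2}$. Consider
$$Lf=(1+x^2)f''-(2a-1)xf',\qquad f\in C_c^\infty(\mathbb R).$$
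Substitute $x=\sinh\xi$ and multiply by $(\cosh\xi)^{-a}$. This makes $L$ unitarily equivalent to
$$\frac{d^2}{d\xi^2}-a^2+\frac{a(a+1)}{\cosh^2\xi}\quad\text{in }L_2(d\xi).$$
The potential is bounded, so $L$ is essentially self-adjoint. We use two standard facts about its closure. First, its even and odd parts have simple spectrum, being half-line operators with a regular endpoint [Teschl (2014), Chapter 9]. Second, its eigenvalues are $n(n-2a)$ for the integers $0\le n<a$; each is simple, with a polynomial of degree $n$ in $x$ as eigenfunction [Wong (1964); Landau and Lifshitz (1977), Section 23].

With $g(z)=(1+|z|^2)^{-a-1}$, put
$$\mathcal LF=g^{-1}\operatorname{div}\big(g\,[\nabla F+z\,(z\cdot\nabla F)]\big).$$
This operator is rotation invariant and acts as $L$ on functions of one coordinate. For $f,h\in C_c^\infty(\mathbb R)$ and $|\rho|<1$, the supports of $f(\rho x+\sqrt{1-\rho^2}\,y)$ and $h(x)$ meet in a compact set. Integration by parts gives
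$$\langle P_\rho Lf,h\rangle=\langle P_\rho f,Lh\rangle .$$
Thus $P_\rho$ commutes with the closure of $L$; for $\rho=\pm1$ this is immediate. By simplicity of the spectrum, each $P_\rho$ is a function of $L$ on the even functions, and likewise on the odd functions. So the $P_\rho$ commute, and each eigenpolynomial of $L$ is a common eigentransform.

Conversely, let $W$ be the joint eigenspace containing a given nonconstant common eigentransform. By (3.1), there are constants $e_n$ with
$$\|A_nf\|_m^2=e_n\|f\|^2,\qquad f\in W,$$
and $e_k>0$ for some $k\ge1$. Since $S\mathcal F\subset\mathcal F$ is dense in $W$, we have $\sum ne_n<\infty$. Hence $W\subset\mathcal F$.

By (3.5), $B_{k-1}$ is a nonzero multiple of an isometry from $W$ onto the range of $S_{k-1}$. This range is invariant under $J_k^*J_k$, and on it $\|J_kF\|_m^2=\mu\|F\|_{\mathcal K}^2$ for a constant $\mu>0$. So $J_k^*J_kF=\mu F$ there. By (3.4), $H=J_kF$ solves
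$$\mu\big(r^{1-k}G\,D_k^-H\big)'=r^{-k}G'H .$$
This is a second-order linear equation, so $\dim W\le2$. The spectral projections of $L$ commute with all $P_\rho$ and therefore preserve $W$. Hence $W$ is spanned by eigenfunctions of $L$. □

This completes the proof of Theorem 2.1.

**PROOF OF COROLLARY 2.3.** A nonaffine common eigentransform spans a nontrivial invariant subspace, so the distribution is classical. Any complete system contains such a transform. The first three types have complete systems. By Proposition 7.1, $\mathrm{VII}(a)$ never has a complete system, and it has a nonaffine common eigentransform exactly when $a>2$. □

## 8. Conclusions.

For circular distributions without an atom at the origin, the results have the following consequences.

1. Outside the classical families, no nonaffine square-integrable eigentransform, optimal or suboptimal, can be the same at all ellipticities (Corollary 2.3).
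2. Least squares fitting by ridge functions always decouples into constant, linear, remaining even and remaining odd profiles. A finer orthogonal decomposition of the profiles, valid for all pairs of directions, exists only for classical weights (Corollary 2.2).
3. Bivariate $t$ distributions have commuting conditional expectations for every positive number of degrees of freedom. They have a nonaffine common eigentransform in $L_2$ only above four degrees of freedom (Section 7).

Invariance for a dense set of ellipticities in $[-1,1]$ is enough for these conclusions, since (3.1) is continuous in $\theta$. Our argument does not decide whether finitely many ellipticities would suffice.
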